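# How to Use Expert Advice with Few Random Bits

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how much randomness is needed to use expert advice. A randomized algorithm typically draws fresh bits in every trial. A *barely random* algorithm draws once, before the game, to select one of $M$ deterministic strategies. The difficult case arises when switching among the $N$ experts has a cost given by a metric, as in metrical task systems. The best known simulation of randomized algorithms in this setting (Cosson & Massoulié, 2024) uses $N^2$ strategies and loses a factor of 2, whereas the known lower bound is only about $N$ strategies.

We close this quadratic gap. Let $\theta=(N-1)/M$. On every metric, every randomized algorithm can be simulated by $M$ equally likely deterministic strategies with its cost on each sequence multiplied by at most $(\sqrt\theta+\sqrt{1+\theta})^2$, up to an additive constant. On no metric can a simulation beat the factor $1+2\theta$. These bounds are within a factor of 2 for all $N$ and $M$, and both tend to 1 as $M/N$ grows. In particular, $\lceil\log_2N\rceil$ random bits achieve the optimal randomized competitive ratio of every $N$-state metrical task system up to a factor of 5.83. The simulation is guided by a transportation distance that is smoothed using an optimal experimental design.

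**Keywords:** online learning, learning from expert advice, barely random algorithms, metrical task systems

## 1. Introduction

In *online prediction using expert advice* (Vovk, 1990; Littlestone & Warmuth, 1994; Cesa-Bianchi et al., 1997), an algorithm repeatedly decides which of $N$ experts to trust and suffers the resulting loss. In many applications an expert stands for a configuration of a system, and replacing one expert by another also has a cost. Blum and Burch (2000) developed this connection between expert advice and the *metrical task systems* of Borodin, Linial, and Saks (1992).

Randomization is essential in both problems. A deterministic algorithm that follows one expert at a time can be forced to lose $N$ times as much as the best expert, while a randomized algorithm can bring this ratio arbitrarily close to 1. For task systems, randomization reduces the competitive ratio from $2N-1$ to $O(\log^2N)$.

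Yaroshinsky, El-Yaniv, and Seiden (2004) use randomness in two different ways. Their randomized doubling algorithm for the absolute loss draws one number before the first trial and is deterministic afterwards. Their algorithm for the 0/1 loss, which must commit to a discrete choice, draws a new expert in every trial. This contrast raises a general question. Can every algorithm of the second kind be replaced by one of the first kind, and how many values must the initial draw take?

Without switching costs, it is enough to round a probability vector in each trial. With switching costs this fails, because a tiny change in the probabilities can make a whole strategy jump a long distance. Cosson and Massoulié (2024) overcame this obstacle using $N^2$ strategies. They also showed that $N/\mathrm{polylog}\,N$ strategies are necessary for a polylogarithmic competitive ratio.

We determine the price of using $M$ strategies to within a factor of 2, for every $M$ and every metric. Our first algorithm is a simple extension of the Cosson–Massoulié method. Its price depends on the number of edges needed to describe the metric, and it is exactly optimal on trees. Our second algorithm, which is the main result, shows that every metric is almost as easy as a tree.

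## 2. Problem definition, related work and our results

There are $N\ge2$ experts and a metric $d$ on them, with diameter $D$ and smallest nonzero distance $\delta$. An algorithm starts at a given expert $I_0$. In trial $t$ it selects an expert $I_t$, and pays the *loss* $\ell_t(I_t)$ and the *switching cost* $d(I_{t-1},I_t)$. We consider two games.

- In the *prediction game*, $\ell_t\in[0,1]^N$ is revealed after $I_t$ is selected.
- In the *task system game*, $\ell_t\in[0,\infty)^N$ is revealed before $I_t$ is selected.

The adversary is oblivious: it knows the algorithm but does not see its random choices. We write $L_A$ and $S_A$ for the expected total loss and switching cost of an algorithm $A$, and set $C_A=L_A+S_A$. The loss of the best expert is $L^*$, and the cost of the best sequence of experts is $\mathrm{OPT}$. Sections 3 and 4 apply to both games.

Let $\mathbf 1_i$ be the $i$th unit vector and $\mathbf 1$ the all-ones vector. Define
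$$\mathrm{Lip}=\{u\in\mathbb R^N: u_i-u_j\le d_{ij}\text{ for all }i,j\},\qquad W(e)=\max_{u\in \mathrm{Lip}}u\cdot e,$$
where $e$ is any vector whose coordinates sum to zero. By linear programming duality, $W(e)$ is the least cost of a flow with net outflow $e_i$ at each $i$.

If $p_t$ is the distribution of $I_t$ under $A$, then
$$L_A=\sum_t p_t\cdot\ell_t,\qquad S_A\ge\sum_t W(p_{t-1}-p_t). \tag{1}$$
Conversely, any online rule for choosing $p_t$ is realized with equality in (1) by following optimal couplings.

An *$M$-mixture* selects one of $M$ deterministic online algorithms uniformly at random before the game. For $M=2^b$ it uses $b$ random bits, however long the game lasts. Throughout the paper,
$$\theta=\frac{N-1}{M}.$$

A *master* is a deterministic procedure that, in each trial, receives $p_t$ and the losses revealed so far, and places $M$ numbered *tokens* on the experts. Since $p_t$ is determined by the input, the path of each token is a deterministic online algorithm. Following a uniformly random token is therefore an $M$-mixture, which we call MIX.

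The *price* $\rho(d,M)$ is the infimum of all $\rho$ for which some master guarantees
$$C_{\mathrm{MIX}}\le\rho\, C_A+c$$
for every algorithm $A$ and every loss sequence, with $c$ independent of both.

### 2.1. Weighted Majority and barely random algorithms

The randomized Weighted Majority algorithm (WMR) with learning rate $\eta>0$ uses $p_t(i)\propto\exp(-\eta\sum_{r<t}\ell_r(i))$. In the prediction game it satisfies (Littlestone & Warmuth, 1994; Freund & Schapire, 1997)
$$L_{\mathrm{WMR}}\le\frac{\eta L^*+\ln N}{1-e^{-\eta}}\le(1+\eta)\Big(L^*+\frac{\ln N}{\eta}\Big). \tag{2}$$
Yaroshinsky et al. (2004) tune $\eta$ online and obtain asymptotic regret of order $\sqrt{L^*\ln N}$.

Barely random algorithms were introduced for list update by Reingold, Westbrook, and Sleator (1994). See also Borodin and El-Yaniv (1998).

### 2.2. Metrical task systems

An algorithm is *$r$-competitive* if $C_A\le r\cdot\mathrm{OPT}+c$ on all sequences, for some constant $c$. Let $r_M(d)$ and $r_\infty(d)$ be the infima of the ratios attained in the task system game by $M$-mixtures and by unrestricted randomized algorithms, respectively.

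Borodin et al. (1992) proved that $r_1(d)=2N-1$ for every metric. Bubeck, Cohen, Lee, and Lee (2021), building on the unfair task systems of Seiden (1999), proved that $r_\infty(d)=O(\log^2N)$ for every metric. Bubeck, Coester, and Rabani (2023) constructed metrics with $r_\infty(d)=\Omega(\log^2N)$.

### 2.3. The rounding of Cosson and Massoulié

Cosson and Massoulié (2024) proved that $r_M(d)\le2r_\infty(d)$ when $M\ge N^2$. Thus $\lceil2\log_2N\rceil$ bits suffice for the ratio $O(\log^2N)$. They showed that $\log_2N-O(\log\log N)$ bits are necessary for this ratio, and that $\lceil\log_2N\rceil$ bits give the ratio $O(\log N)$ on the uniform metric.

We take two ideas from their work: viewing a mixture as a team of tokens, and tracking a transportation potential in which each expert is padded with a reserve.

### 2.4. Our results

Our main result (Corollary 4.1 and Theorem 4.2) is that, for every metric and every $M\ge1$,
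$$1+2\theta\;\le\;\rho(d,M)\;\le\;\big(\sqrt\theta+\sqrt{1+\theta}\big)^2\;<\;2(1+2\theta). \tag{3}$$
Thus $b$ random bits have price $\Theta(1+N/2^b)$, regardless of the geometry. Table 1 lists some cases.

*Table 1.* Upper bounds on the factor lost by using $M$ strategies.

| Reference | Metric | $M$ | Factor |
|---|---|---|---|
| Cosson and Massoulié (2024) | any | $N^2$ | $2$ |
| This paper | any | $8(N-1)$ | $2$ |
| This paper | any | $N-1$ | $3+2\sqrt2<5.83$ |
| This paper | any | $\lceil4(1+\epsilon)(N-1)/\epsilon^2\rceil$ | $1+\epsilon$ |
| This paper | tree on the $N$ experts | any | $1+2\theta$ (optimal) |

Theorem 4.1 bounds the loss and the switching cost separately. The loss factor can be made arbitrarily close to $1+\theta$, which cannot be improved even when switching is free. Section 5 gives the consequences for competitive ratios and for regret.

## 3. The Edge Rounding (ER) algorithm

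Both of our masters use the routine ROUND of figure 1. It takes a vector $s\ge0$ of *reserves* and a rule NEXT that selects destinations. We write $\sigma=\sum_is_i$ and $Z=M+\sigma$, and let $X(i)$ be the number of tokens on expert $i$.

Expert $i$ may hold at most $Zp_t(i)$ tokens. The routine works with the *imbalance*
$$e=X+s-Zp_t.$$
Its coordinates sum to zero, and expert $i$ holds too many tokens exactly when $e_i>s_i$.

> **ROUND($s$, NEXT)**
> - **Initialize:** place all $M$ tokens on $I_0$
> - **For** $t=1,2,\dots$
>   - **Receive** $p_t$
>   - **While** some $i$ has $X(i)>Zp_t(i)$
>     - Take the smallest such $i$
>     - $j\leftarrow\mathrm{NEXT}(X+s-Zp_t,\ i)$
>     - Move the lowest-numbered token on $i$ to $j$
>   - **Output** the token positions

*Figure 1.* The ROUND routine.

**Lemma 3.1** (*Accounting*). *Let $\gamma>0$. Suppose that a function $\Phi$ on zero-sum vectors satisfies:*

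1. *$\Phi\ge0$ and $\Phi(0)=0$;*
2. *$\Phi(e+f)\le\Phi(e)+W(f)$;*
3. *if $e_i>s_i$, then $j=\mathrm{NEXT}(e,i)$ differs from $i$, and $\Phi(e-\mathbf 1_i+\mathbf 1_j)\le\Phi(e)-\gamma d_{ij}$.*

*Then every while loop of ROUND terminates, and*
$$L_{\mathrm{MIX}}\le\frac ZM L_A,\qquad S_{\mathrm{MIX}}\le\frac{ZS_A+\sigma D}{\gamma M}.$$

**Proof:** If $X(i)>Zp_t(i)\ge0$, then $i$ holds a token, so every move is possible. Each move lowers $\Phi(e)\ge0$ by at least $\gamma\delta$, so the loop terminates. The final counts $X_t$ satisfy $X_t\le Zp_t$ coordinatewise. Since losses are nonnegative, the first bound follows.

The initial imbalance is $s-\sigma\mathbf 1_{I_0}$. By properties 1 and 2, its potential is at most $W(s-\sigma\mathbf 1_{I_0})\le\sigma D$. Replacing $p_{t-1}$ by $p_t$ raises the potential by at most $ZW(p_{t-1}-p_t)$. By (1) and property 3, the total length of all moves is at most $(\sigma D+ZS_A)/\gamma$.

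By the triangle inequality, a token's switching cost in a trial is at most the length of its moves in that trial. Averaging over the tokens gives the second bound. □

Suppose that $d$ is the shortest-path metric of a connected graph on the $N$ experts, in which edge $\{i,j\}$ has length $d_{ij}$. Algorithm ER runs ROUND with $s_i=\deg(i)$. Given $(e,i)$, it computes a least-cost flow in the graph with net outflows $e$, and selects an edge that carries more than one unit out of $i$.

**Theorem 3.1.** *If the graph has $m$ edges, then $\rho(d,M)\le1+2m/M$. In particular, $\rho(d,M)\le1+2\theta$ if the graph is a tree.*

**Proof:** Apply Lemma 3.1 with $\Phi=W$, $\gamma=1$ and $\sigma=2m$. Properties 1 and 2 are immediate. If $e_i>\deg(i)$, some edge $\{i,j\}$ carries more than one unit out of $i$. Removing one unit from this edge gives a flow for $e-\mathbf 1_i+\mathbf 1_j$ of cost $W(e)-d_{ij}$. This proves property 3. □

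*Remark.* A general metric needs order $N^2$ edges. One can pass to a spanner with $O(N^{1+1/k})$ edges and stretch $2k-1$ (Althöfer et al., 1993), but the stretch multiplies the switching cost. With $O(N)$ strategies this approach loses a factor of order $\log N$.

## 4. The Smoothed Rounding (SR) algorithm

In a general metric, the optimal flow may divide the surplus of one expert among many destinations, each of which needs only a small fraction of a token. Sending a whole token then overshoots, and can increase $W$.

We replace $W$ by a smooth potential on which overshooting is cheap. As in Moreau (1965), the smoothing subtracts a quadratic form in the dual. The form must have enough curvature for every pair of experts. It must also have small total weight, since this weight determines the reserves. The following lemma provides both.

**Lemma 4.1** (*Optimal design*). *For every metric $d$ there are weights $\omega_{ij}=\omega_{ji}\ge0$, with $\sum_{i<j}\omega_{ij}=N-1$, such that the form*
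$$Q(v)=\sum_{i<j}\frac{\omega_{ij}}{d_{ij}}(v_i-v_j)^2$$
*satisfies*
$$(v_i-v_j)^2\le d_{ij}\,Q(v)\qquad\text{for all }v\in\mathbb R^N\text{ and all }i\ne j. \tag{4}$$

This is an instance of the equivalence theorem of Kiefer and Wolfowitz (1960). A proof appears in Appendix A. In electrical terms, the network with conductances $\omega_{ij}/d_{ij}$ has effective resistance at most $d_{ij}$ between every pair, although its total weight is only that of a spanning tree.

Fix $\lambda>1$ and define, for zero-sum $e$,
$$s_i=\frac\lambda2\sum_{j\ne i}\omega_{ij},\qquad F_e(u)=u\cdot e-\frac\lambda4Q(u),\qquad \Phi(e)=\max_{u\in \mathrm{Lip}}F_e(u). \tag{5}$$
The total reserve is $\sigma=\lambda(N-1)$. The maximum exists because $F_e$ is unchanged when a constant is added to $u$, and $\{u\in\mathrm{Lip}:u_1=0\}$ is compact. Algorithm SR is given in figure 2.

> **SR($\lambda$)**
> - **Initialize:** compute $\omega$ as in Lemma 4.1 and $s$ as in (5)
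> - **Run** ROUND($s$, NEXT), where NEXT($e,i$) is:
>   - Find a maximizer $u$ of $F_e$ over $\mathrm{Lip}$
>   - **Return** the smallest $j\ne i$ with $u_i-u_j=d_{ij}$

*Figure 2.* The SR algorithm.

The next two lemmas show that a destination always exists and that moving a whole token to it lowers the potential.

**Lemma 4.2** (*A tight pair*). *If $e_i>s_i$ and $u$ maximizes $F_e$ over $\mathrm{Lip}$, then $u_i-u_j=d_{ij}$ for some $j\ne i$.*

**Proof:** Since $u_i-u_j\le d_{ij}$ for all $j$,
$$\frac{\partial F_e}{\partial u_i}(u)=e_i-\frac\lambda2\sum_{j\ne i}\omega_{ij}\frac{u_i-u_j}{d_{ij}}\ge e_i-s_i>0.$$
Suppose that $u_i-u_j<d_{ij}$ for all $j\ne i$. A small increase of $u_i$ would then keep $u$ in $\mathrm{Lip}$ and increase $F_e$, contradicting maximality. □

**Lemma 4.3** (*Moving a token*). *If $u$ maximizes $F_e$ over $\mathrm{Lip}$ and $u_i-u_j=d_{ij}$ with $i\neq j$, then*
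$$\Phi(e-\mathbf 1_i+\mathbf 1_j)\le\Phi(e)-\Big(1-\frac1\lambda\Big)d_{ij}.$$

**Proof:** Let $u'\in\mathrm{Lip}$. Since $\mathrm{Lip}$ is convex and $u$ is a maximizer, $\nabla F_e(u)\cdot(u'-u)\le0$. Expanding the quadratic $F_e$ around $u$ gives
$$F_e(u')\le\Phi(e)-\frac\lambda4Q(u-u').$$
Put
$$\tau=(u_i-u_j)-(u'_i-u'_j)=d_{ij}-(u'_i-u'_j).$$
Applying (4) to $v=u-u'$ gives $Q(u-u')\ge\tau^2/d_{ij}$. Hence
$$
\begin{aligned}
F_{e-\mathbf 1_i+\mathbf 1_j}(u')&=F_e(u')-(u'_i-u'_j)\\
&\le\Phi(e)-d_{ij}+\tau-\frac{\lambda\tau^2}{4d_{ij}}\\
&\le\Phi(e)-d_{ij}+\frac{d_{ij}}\lambda .
\end{aligned}
$$
The last step maximizes over $\tau$, at $\tau=2d_{ij}/\lambda$. Taking the maximum over $u'$ completes the proof. □

**Theorem 4.1.** *For every metric, every $M\ge1$, every $\lambda>1$ and every randomized algorithm $A$, the $M$-mixture produced by SR satisfies, on every loss sequence,*
$$L_{\mathrm{MIX}}\le(1+\lambda\theta)L_A,\qquad S_{\mathrm{MIX}}\le\frac{\lambda}{\lambda-1}\Big((1+\lambda\theta)S_A+\lambda\theta D\Big).$$
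*Moreover, in every trial $t$ it follows each expert $i$ with probability at most $(1+\lambda\theta)p_t(i)$.*

**Proof:** We verify the hypotheses of Lemma 3.1. Taking $u=0$ shows that $\Phi\ge0$, and $Q\ge0$ gives $\Phi(0)=0$. For every $u\in\mathrm{Lip}$,
$$F_{e+f}(u)=F_e(u)+u\cdot f\le\Phi(e)+W(f),$$
which gives property 2. Lemmas 4.2 and 4.3 give property 3 with $\gamma=1-1/\lambda$.

The two bounds now follow from $\sigma/M=\lambda\theta$ and $Z/M=1+\lambda\theta$. The last assertion is the exit condition of the while loop. □

**Corollary 4.1.** *For every metric and every $M\ge 1$,*
$$\rho(d,M)\le\big(\sqrt\theta+\sqrt{1+\theta}\big)^2<2(1+2\theta).$$

**Proof:** Write $\lambda=1+\mu$. The larger of the two factors in Theorem 4.1 is
$$\Big(1+\frac1\mu\Big)(1+\theta+\mu\theta)=1+2\theta+\mu\theta+\frac{1+\theta}{\mu}.$$
At $\mu=\sqrt{1+1/\theta}$ this equals $1+2\theta+2\sqrt{\theta(1+\theta)}$, which is the stated square. Finally, $2\sqrt{\theta(1+\theta)}<1+2\theta$. □

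The bound of the corollary equals $\rho$ when $\theta=(\rho-1)^2/(4\rho)$. This gives the entries of Table 1 for general metrics.

We now prove the lower bound in (3). It adapts the classical technique of charging the algorithm's current position and averaging over several adversaries (Manasse, McGeoch, & Sleator, 1990; Borodin et al., 1992).

**Theorem 4.2.** *For every metric and every $M\ge1$, $\rho(d,M)\ge1+2\theta$.*

**Proof:** Fix a master and $0<\epsilon\le\min\{1,\delta\}$. We allow the master to see $\ell_t$ before it moves, so the proof covers both games. Let $x_{t,k}$ be the position of token $k$ after trial $t$, and put $Z=M+2(N-1)$. Define recursively
$$y_t=x_{t-1,1},\qquad \ell_t=\epsilon\mathbf 1_{y_t},\qquad Zp_t=X_{t-1}+2(\mathbf 1-\mathbf 1_{y_t}).$$
Each $p_t$ is a probability vector. Since the master is deterministic, these sequences can be computed before the game. Let $A$ ignore its input and realize $p_1,p_2,\dots$ with equality in (1).

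Let $h_t=\sum_kd(x_{t-1,k},x_{t,k})$ be the distance traveled by the tokens in trial $t$. We have
$$Z(p_{t+1}-p_t)=\sum_{k\ge2}(\mathbf 1_{x_{t,k}}-\mathbf 1_{x_{t-1,k}})-(\mathbf 1_{x_{t,1}}-\mathbf 1_{x_{t-1,1}}),$$
so $ZW(p_t-p_{t+1})\le h_t$. At most $h_t/\delta$ tokens leave $y_t$ in trial $t$, and therefore
$$Zp_t\cdot\ell_t=\epsilon X_{t-1}(y_t)\le X_t\cdot\ell_t+\frac\epsilon\delta h_t.$$
Summing over any initial segment of trials and using $W(p_0-p_1)\le D$, we obtain
$$C_A\le\frac{1+\epsilon/\delta}{1+2\theta}\,C_{\mathrm{MIX}}+D. \tag{6}$$

In each trial, token 1 either moves or suffers loss $\epsilon$, so $C_{\mathrm{MIX}}\to\infty$. A guarantee $C_{\mathrm{MIX}}\le\rho C_A+c$ thus requires $\rho\ge(1+2\theta)/(1+\epsilon/\delta)$. Letting $\epsilon\to0$ proves the theorem. □

## 5. The SR algorithm: competitive ratio and regret

We begin with the task system game.

**Theorem 5.1.** *For every $N$-point metric and every $M\ge1$,*
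$$\max\{r_\infty(d),\,1+2\theta\}\le r_M(d)\le\big(\sqrt\theta+\sqrt{1+\theta}\big)^2\,r_\infty(d).$$

**Proof:** For the upper bound, apply Corollary 4.1 to algorithms whose ratios approach $r_\infty(d)$. The inequality $r_M\ge r_\infty$ holds by definition. Finally, any $M$-mixture can be viewed as a master that ignores $p_t$. The proof of Theorem 4.2 applies to it, and $\mathrm{OPT}\le C_A$ in (6). Hence $r_M\ge1+2\theta$. □

Combining this theorem with the bound of Bubeck et al. (2021) gives the following.

**Corollary 5.1.** *Every $N$-state metrical task system satisfies $r_M(d)=O((1+N/M)\log^2N)$. With $\lceil\log_2N\rceil$ random bits, it admits an algorithm whose ratio is at most $5.83\,r_\infty(d)=O(\log^2N)$.*

This number of bits matches the lower bound of Section 2.3 up to an additive $O(\log\log N)$. Since the master is deterministic, the guarantee on the average token also holds against an adversary that sees all the tokens. This is the *collective* model of Cosson and Massoulié (2024).

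We turn to the prediction game and the best expert. Here the optimal leading coefficient can be determined exactly.

**Theorem 5.2.** *Consider the prediction game on any metric, and let $U$ be a positive integer.*

*(a) For every $\epsilon>0$, some $M$-mixture satisfies $C_{\mathrm{MIX}}\le(1+\theta+\epsilon)L^*+c$, with $c$ independent of the sequence.*

*(b) If $\theta\le1$, some $M$-mixture satisfies, whenever $L^*\le U$,*
$$C_{\mathrm{MIX}}-L^*\le2\theta U+O\Big(\sqrt{(1+D)U\ln N}+(1+D)\ln N\Big).$$

*(c) For every $M$-mixture there is a sequence with $L^*\le U$ and $L_{\mathrm{MIX}}\ge(1+\theta)U$.*

**Proof:** Under WMR,
$$p_{t+1}(i)\ge p_t(i)e^{-\eta\ell_t(i)}\ge p_t(i)(1-\eta\ell_t(i)).$$
The total variation distance between $p_t$ and $p_{t+1}$ is thus at most $\eta\,p_t\cdot\ell_t$. As in Blum and Burch (2000), an optimally coupled implementation has $S_{\mathrm{WMR}}\le D+\eta DL_{\mathrm{WMR}}$. Theorem 4.1 and (2) give
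$$C_{\mathrm{MIX}}\le(1+\lambda\theta)\Big(1+\frac{\lambda\eta D}{\lambda-1}\Big)(1+\eta)\Big(L^*+\frac{\ln N}\eta\Big)+\frac{\lambda(1+2\lambda\theta)}{\lambda-1}D. \tag{7}$$

For (a), take $\lambda$ close to 1 and then take $\eta$ small.

For (b), take $\lambda=2$ and
$$\eta=\min\Big\{\frac1{1+D},\ \sqrt{\frac{\ln N}{(1+D)U}}\Big\}.$$
Then $(1+2\eta D)(1+\eta)\le1+4\eta(1+D)\le5$, and (7) gives
$$C_{\mathrm{MIX}}-L^*\le2\theta U+12\eta(1+D)U+\frac{15\ln N}{\eta}+10D,$$
which has the stated order.

For (c), put $k_1=M$ and $k_i=1$ for $i>1$. In every trial some expert $i$ is followed by at least $k_i$ strategies. Give this expert loss 1 and all others loss 0. If $L_i$ is the total loss of expert $i$, then at all times
$$L_{\mathrm{MIX}}\ge\frac1M\sum_ik_iL_i\ge(1+\theta)L^*.$$
The left side grows by at least $1/M$ per trial. Stop when it first reaches $(1+\theta)U$. Before the last trial the integer $L^*$ was less than $U$, so at the end $L^*\le U$. □

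For $U\ge(1+D)\ln N$, parts (b) and (c) show that the number of strategies needed for regret $O(\sqrt{(1+D)U\ln N})$ is of order $N\sqrt{U/((1+D)\ln N)}$.

*Remark.* For the 0/1 loss with free switching, the dependence on $N$ disappears for every finite alphabet. This follows from the Droop quota of apportionment theory. If $A$ predicts label $y$ with probability $q_y>0$, assign $\lceil(M+1)q_y\rceil-1$ strategies to $y$. These integers sum to less than $M+1$, and any remaining strategies can be assigned arbitrarily. On outcome $y$, the mixture errs with probability at most $(1+1/M)(1-q_y)$. Thus the 0/1 loss algorithm of Yaroshinsky et al. (2004) can be run with $b$ random bits in total, at the cost of a factor $1+2^{-b}$ in its loss. The argument for part (c), applied to two experts that always disagree, shows that this factor is optimal.

## 6. Concluding remarks

Several questions remain open. The bounds in (3) are within a factor of 2, but they approach 1 at different rates. A factor of $1+\epsilon$ requires $\Omega(N/\epsilon)$ strategies, while our two algorithms use $O(\min\{N/\epsilon^2,N^2/\epsilon\})$. We do not know the correct order on general metrics.

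The price of simulation is determined up to a constant for all $M$, and so is the competitive ratio, relative to $r_\infty(d)$, when $M=\Omega(N)$. For smaller $M$, Theorem 5.1 leaves a gap of up to $O(\log^2N)$ in the competitive ratio. Is $r_M(d)=O(N/M+\log^2N)$? Theorem 4.2 suggests that a proof would have to use more than the cost of the simulated algorithm.

Finally, each move of SR solves one convex quadratic program, and Lemma 3.1 bounds the total number of moves by $(ZS_A+\sigma D)/(\gamma\delta)$. It would be useful to have an implementation whose running time does not depend polynomially on $D/\delta$.

## Appendix A: Proof of Lemma 4.1

The following is the determinant argument of Kiefer and Wolfowitz (1960).

**Proof:** Let $H\subset\mathbb R^N$ be the subspace of zero-sum vectors, of dimension $n=N-1$. The vectors $a_{ij}=(\mathbf 1_i-\mathbf 1_j)/\sqrt{d_{ij}}$ span $H$. For nonnegative weights of total $n$, regard
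$$B(\omega)=\sum_{i<j}\omega_{ij}a_{ij}a_{ij}^{\mathsf T}$$
as an operator on $H$. By compactness, some $\omega$ maximizes its determinant. Equal weights give a positive determinant, so the maximizing operator $B$ is positive definite.

Fix a pair and write $a=a_{ij}$. For $0\le x\le1$, the operator $(1-x)B+xn\,aa^{\mathsf T}$ also arises from feasible weights. The derivative of its log-determinant at $x=0$ is therefore nonpositive:
$$\operatorname{tr}\big(B^{-1}(n\,aa^{\mathsf T}-B)\big)=n\,a^{\mathsf T}B^{-1}a-n\le0.$$
For $v\in H$, the Cauchy–Schwarz inequality now gives
$$\frac{(v_i-v_j)^2}{d_{ij}}=(a\cdot v)^2\le(a^{\mathsf T}B^{-1}a)(v^{\mathsf T}Bv)\le Q(v).$$
Adding a constant to $v$ changes neither end of this inequality, so (4) holds on all of $\mathbb R^N$. □
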